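# Utility Multipliers for Stochastic Dominance Constraints, One Break Point at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization of a concave function over a polyhedral set of portfolios, subject to second-order stochastic dominance of a reference return. All returns have finitely many realizations. Dentcheva and Ruszczyński showed that the Lagrange multiplier of the dominance constraint is a piecewise linear concave utility function. We give a short self-contained proof for concave objectives that are finite on the whole space. It constructs the utility function one break point at a time and uses no separation theorem, Farkas lemma, linear programming duality, or subgradients. For concave objectives defined only on the set of portfolios a multiplier may fail to exist, and we determine exactly when it does exist.

KEYWORDS: Portfolio optimization, stochastic dominance, utility functions, Lagrange multipliers.

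## 1 Introduction

Second-order stochastic dominance expresses the common preference of all risk-averse investors for one random return over another [7, 16]. Dentcheva and Ruszczyński introduced this relation as a constraint in optimization [3] and applied it to portfolio selection [4]. The main result of [4], Theorem 1, concerns returns with finitely many realizations. It says that a dominance-constrained optimal portfolio also maximizes, without that constraint, the objective plus the expectation of a suitable concave utility function. No constraint qualification is required.

The proof in [4] introduces a shortfall variable for every scenario and every realization of the reference return. It applies the Karush–Kuhn–Tucker theorem for polyhedral constraints to the enlarged problem, and then eliminates the new variables. Other linear descriptions of the constraint were found later, by cuts indexed by sets of scenarios [11, 17] and by couplings [12]. Utility multipliers for linear problems with multivariate dominance constraints are obtained in [9], and utility functions are derived from the Farkas lemma in [1].

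The shortest earlier route known to us is to note that the constraint is polyhedral and to quote a general multiplier theorem, such as [15, Thm. 28.2]. That theorem then carries the whole difficulty, and its proof rests on a separation theorem for polyhedral sets. Short proofs of the Farkas lemma [2, 10] can replace it when the objective is linear. A general concave objective also requires a supergradient compatible with the constraints.

In this paper we construct the multiplier directly, in the original variables. The drop in the slope of the utility function at a break point is defined as the best available ratio of gain to excess shortfall at that point. One convex combination shows that this number is finite, and a second shows that it is a multiplier. These two steps form Proposition 2, and the theorem follows by applying it to each break point in turn. The only geometric fact needed is that a polytope is the convex hull of its vertices, and we include its proof.

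The ingredients have classical sources. Taking a supremum of ratios and mixing two points of opposite signs is the device of the one-dimensional step in the Hahn–Banach theorem, and of Fourier–Motzkin elimination. Induction on the constraints is familiar from algebraic proofs of the Farkas lemma [2, 5]. Our finiteness estimate is a one-constraint relative of Hoffman's error bound [8]. Proposition 1, the representation of utilities by shortfall functions, and the easy sufficiency part of the theorem come from [4]; we prove them again. The contribution is the short existence argument assembled from these ideas.

One hypothesis needs care. In [4] the objective is introduced as a continuous concave function on the set of portfolios, while the Lagrangian containing it is defined on all of $\mathbb R^n$. Sections 2–5 take the objective to be concave and finite on $\mathbb R^n$. Under the other reading the existence statement is false. Section 6 gives a counterexample and a necessary and sufficient condition, so the argument covers every case in which the conclusion holds.

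## 2 The portfolio problem

The returns $R_1,\dots,R_n$ of $n$ assets take the values $r_{1t},\dots,r_{nt}$ with probability $p_t$, $t=1,\dots,T$. A portfolio $x\in\mathbb R^n$ has the return
$$R(x)=R_1x_1+\dots+R_nx_n .$$
The admissible portfolios form a convex polyhedron $X$. It may be unbounded, so short positions are allowed. The reference return $Y$ takes the values $y_1<\dots<y_m$.

We write $R(x)\succeq_{(2)}Y$ if
$$\mathbb E\big[(\eta-R(x))_+\big]\le \mathbb E\big[(\eta-Y)_+\big]\quad\text{for all }\eta\in\mathbb R,$$
where $a_+=\max(a,0)$. This is the usual second-order dominance relation, because $\mathbb E[(\eta-Y)_+]=\int_{-\infty}^{\eta}\mathbb P\{Y\le\xi\}\,d\xi$ by Fubini's theorem, and likewise for $R(x)$ (see [14]).

For a concave function $f:\mathbb R^n\to\mathbb R$, the problem is
$$\max f(x) \tag{1}$$
$$\text{subject to } R(x)\succeq_{(2)}Y, \tag{2}$$
$$x\in X. \tag{3}$$

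## 3 The dominance constraint

We measure the slack of the constraint at the target $y_i$ by
$$g_i(x)=\mathbb E\big[(y_i-Y)_+\big]-\mathbb E\big[(y_i-R(x))_+\big],\qquad i=1,\dots,m.$$
Each $g_i$ is a minimum of finitely many affine functions, since, as in [11],
$$\mathbb E\big[(y_i-R(x))_+\big]=\max_{S\subseteq\{1,\dots,T\}}\ \sum_{t\in S}p_t\Big(y_i-\sum_{j=1}^n r_{jt}x_j\Big).$$
In particular, $g_i$ is concave and the set $\{x:g_i(x)\ge0\}$ is a polyhedron.

**Proposition 1** *Relation (2) holds if and only if $g_i(x)\ge0$ for $i=1,\dots,m$.*

**Proof.** The points $y_i$ divide the line into closed segments and two closed half-lines. On each of these pieces $\mathbb E[(\eta-Y)_+]$ is affine in $\eta$, so
$$\Delta(\eta)=\mathbb E\big[(\eta-R(x))_+\big]-\mathbb E\big[(\eta-Y)_+\big]$$
is convex there. It is also bounded, being constant near $-\infty$ and near $+\infty$. A bounded convex function on a segment or half-line is largest at an endpoint. Hence $\sup_\eta\Delta(\eta)=\max_i\Delta(y_i)=-\min_i g_i(x)$. $\square$

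## 4 Removing one constraint

A *polytope* is a bounded set defined by finitely many weak linear inequalities. We recall why it is the convex hull of finitely many points. Call a point of the polytope a *vertex* if it is the only solution of the equations given by the inequalities tight at it. There are finitely many vertices. Through any other point passes a line along which its tight inequalities remain tight. This line meets the polytope in a segment, and at each end a further inequality is tight. By induction on the number of inequalities that are not tight, every point is a convex combination of vertices.

**Proposition 2** *Let $P\subset\mathbb R^n$ be a polytope, $\varphi:\mathbb R^n\to\mathbb R$ a concave function, and $g$ a minimum of finitely many affine functions. Suppose that the set $C=\{x\in P:g(x)\ge0\}$ is nonempty and that $\varphi\le0$ on $C$. Then*
$$\mu=\sup\Big(\{0\}\cup\Big\{\frac{\varphi(x)}{|g(x)|}:x\in P\setminus C\Big\}\Big) \tag{4}$$
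*is finite, and $\varphi+\mu g\le0$ on $P$.*

**Proof.** *Step 1: $\mu$ is finite.* The set $\{x\in P:g(x)\le0\}$ is a union of finitely many polytopes on which $g$ is affine, one for each affine function in the minimum. Divide the vertices of these polytopes into $V_0$, where $g=0$, and $V_-$, where $g<0$. Note that $V_0\subseteq C$. Fix $c\in C$. Since $V_-$ is finite, there is $M\ge0$ such that
$$-\varphi(2c-v)\le M|g(v)|\quad\text{for all }v\in V_-.$$

Let $x\in P\setminus C$. Write $x=\sum_v\lambda_vv$ as a convex combination of the vertices of one of these polytopes, with $\lambda_v=0$ for all other vertices. Then $|g(x)|=\sum_{v\in V_-}\lambda_v|g(v)|$. We cancel the vertices in $V_-$ by mixing $x$ with their reflections through $c$. With $\alpha=\sum_{v\in V_-}\lambda_v$, put
$$w=\frac{x+\sum_{v\in V_-}\lambda_v(2c-v)}{1+\alpha}=\frac{2\alpha c+\sum_{v\in V_0}\lambda_vv}{1+\alpha}.$$
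Both expressions are convex combinations. The second shows that $w$ lies in the convex set $C$, so $\varphi(w)\le0$. The first and the concavity of $\varphi$ then give
$$\varphi(x)\le-\sum_{v\in V_-}\lambda_v\,\varphi(2c-v)\le M|g(x)|.$$
Thus $\mu\le M$.

*Step 2: $\varphi+\mu g\le0$ on $P$.* On $P\setminus C$ this follows from (4). Let $z\in C$. For any $x\in P\setminus C$, the point
$$w=\frac{|g(x)|\,z+g(z)\,x}{|g(x)|+g(z)}$$
lies in $P$, and $g(w)\ge0$ by the concavity of $g$. Hence $\varphi(w)\le0$, and the concavity of $\varphi$ gives
$$\varphi(z)+\frac{\varphi(x)}{|g(x)|}\,g(z)\le0.$$
Also $\varphi(z)\le0$. Thus $\varphi(z)+\rho g(z)\le0$ for every number $\rho$ of the set in (4), and therefore for its supremum $\mu$. $\square$

## 5 Optimality and Duality

As in [4], let $\mathcal U$ consist of the concave nondecreasing piecewise linear functions $u:\mathbb R\to\mathbb R$ whose break points lie among $y_1,\dots,y_m$ and which vanish on $[y_m,\infty)$. The Lagrangian is
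$$L(x,u)=f(x)+\mathbb E\big[u(R(x))\big]-\mathbb E\big[u(Y)\big].$$

The elements of $\mathcal U$ are exactly the functions
$$u_\mu(\eta)=-\sum_{i=1}^m\mu_i(y_i-\eta)_+,\qquad \mu\in\mathbb R^m_+ .$$
Clearly $u_\mu\in\mathcal U$. Conversely, given $u\in\mathcal U$, let $\mu_i\ge0$ be the drop of its slope at $y_i$. Then $u-u_\mu$ is affine and vanishes on $[y_m,\infty)$, so $u=u_\mu$. Taking expectations, we get
$$L(x,u_\mu)=f(x)+\sum_{i=1}^m\mu_ig_i(x). \tag{5}$$
In particular,
$$L(x,u)\ge f(x)\quad\text{for every }u\in\mathcal U\text{ and every }x\text{ satisfying (2)}. \tag{6}$$

**Theorem 1** *Let the returns have finitely many realizations, let $X$ be a convex polyhedron, and let $f:\mathbb R^n\to\mathbb R$ be concave. A point $\hat x$ satisfying (2)–(3) solves problem (1)–(3) if and only if, for some $\hat u\in\mathcal U$,*
$$L(\hat x,\hat u)=\max_{x\in X}L(x,\hat u), \tag{7}$$
$$\mathbb E\big[\hat u(R(\hat x))\big]=\mathbb E\big[\hat u(Y)\big]. \tag{8}$$

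**Proof.** If (7)–(8) hold, then (6) gives $f(x)\le L(x,\hat u)\le L(\hat x,\hat u)=f(\hat x)$ for every feasible $x$.

Now let $\hat x$ be optimal. Let $P$ be the intersection of $X$ with a closed cube of side 1 centered at $\hat x$, and define the polytopes
$$P_k=\{x\in P: g_i(x)\ge0\text{ for all }i>k\},\qquad k=0,\dots,m.$$
All of them contain $\hat x$. By Proposition 1, the concave function $\varphi_0=f-f(\hat x)$ is nonpositive on $P_0$.

Suppose that $\varphi_{k-1}$ is concave on $\mathbb R^n$ and nonpositive on $P_{k-1}=\{x\in P_k:g_k(x)\ge0\}$. Proposition 2 supplies $\hat\mu_k\ge0$ such that the concave function $\varphi_k=\varphi_{k-1}+\hat\mu_kg_k$ is nonpositive on $P_k$. After $m$ steps, setting $\hat u=u_{\hat\mu}$ and using (5), we have
$$L(x,\hat u)-f(\hat x)=\varphi_m(x)\le0\quad\text{for all }x\in P_m=P.$$
At $x=\hat x$, this and (6) give $L(\hat x,\hat u)=f(\hat x)$, which is (8). Hence $\hat x$ maximizes $L(\cdot,\hat u)$ over $P$, a neighborhood of $\hat x$ in $X$. A local maximum of a concave function on a convex set is global, so (7) holds. $\square$

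This proves [4, Thm. 1]. The duality theorem [4, Thm. 2] follows at once. Define $D(u)=\sup_{x\in X}L(x,u)$.

**Theorem 2** *Under the assumptions of Theorem 1, let $\hat x$ solve (1)–(3). Then $\min_{u\in\mathcal U}D(u)=f(\hat x)$, and the minimizers are exactly the functions $\hat u\in\mathcal U$ satisfying (7)–(8).*

**Proof.** By (6), $D(u)\ge L(\hat x,u)\ge f(\hat x)$ for all $u\in\mathcal U$. The first inequality is an equality exactly when $u$ satisfies (7), and the second exactly when it satisfies (8). Theorem 1 provides a function satisfying both. $\square$

## 6 Objectives defined only on the set of portfolios

Step 1 of Proposition 2 evaluates the objective at reflected points, which may lie outside $X$. Continuity on $X$ cannot replace this. Let
$$X=\{x\in\mathbb R^2_+:x_1+x_2=1\},\qquad R_1=Y=0,\qquad R_2=-1,\qquad f(x)=\sqrt{x_2}.$$
The function $f$ is concave and continuous on $X$, and $\hat x=(1,0)$ is the only feasible point. For every $\mu\ge0$,
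$$L(x,u_\mu)=\sqrt{x_2}-\mu x_2>0=L(\hat x,u_\mu)$$
when $x_2>0$ is small. So no element of $\mathcal U$ satisfies (7).

The obstacle is the familiar one of unbounded steepness (compare Gale [6]), and it is the only obstacle. Let $A$ denote the feasible set defined by (2)–(3).

**Theorem 3** *Let the returns have finitely many realizations, let $X$ be a convex polyhedron, and let $f:X\to\mathbb R$ be concave. Suppose that $\hat x$ solves (1)–(3). A function $\hat u\in\mathcal U$ satisfying (7)–(8) exists if and only if, for some $K\ge0$,*
$$f(x)\le f(\hat x)+K\operatorname{dist}(x,A)\quad\text{for all }x\in X. \tag{9}$$
*In particular, it exists if $f$ is Lipschitz continuous on $X$.*

**Proof.** Suppose that $\hat u=u_\mu$ satisfies (7)–(8). The function $G=\sum_i\mu_ig_i$ is nonnegative on $A$ and Lipschitz continuous, with some constant $K$. By (5), (7) and (8), for $x\in X$ and $z\in A$,
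$$f(x)-f(\hat x)\le-G(x)\le G(z)-G(x)\le K\|x-z\|.$$
Taking the infimum over $z$ gives (9).

Conversely, assume (9). We use the envelope of McShane [13],
$$\tilde f(x)=\sup_{z\in X}\big\{f(z)-K\|x-z\|\big\},\qquad x\in\mathbb R^n.$$
By (9) and the triangle inequality, $\tilde f(x)\le f(\hat x)+K\operatorname{dist}(x,A)$, so $\tilde f$ is finite everywhere. It is concave, because the expression in braces is jointly concave in $(x,z)$. Moreover, $\tilde f\ge f$ on $X$ and $\tilde f\le f(\hat x)$ on $A$. Therefore $\tilde f(\hat x)=f(\hat x)$, and $\hat x$ maximizes $\tilde f$ over $A$.

Theorem 1, applied to $\tilde f$, yields $\hat u\in\mathcal U$ satisfying (8) and such that, for all $x\in X$,
$$L(x,\hat u)\le\tilde f(x)+\mathbb E\big[\hat u(R(x))\big]-\mathbb E\big[\hat u(Y)\big]\le f(\hat x)=L(\hat x,\hat u).$$
This is (7).

Finally, if $f$ has Lipschitz constant $K$ on $X$, then $f(x)\le f(z)+K\|x-z\|\le f(\hat x)+K\|x-z\|$ for all $x\in X$ and $z\in A$, which gives (9). $\square$

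The sufficiency part of Theorem 1 uses no property of $f$, so it holds unchanged in the setting of this section. Theorem 2 also holds, with the same proof, whenever (9) is satisfied.
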